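# Interactive Hypothesis Testing Against Independence with Many Nodes

Claude

*Autonomous unpublished manuscript*

**Abstract**—Testing against independence is considered for $k$ nodes that observe the components of a finite memoryless source and broadcast to one another in $q$ rounds. Suppose that the ratio of the joint pmf to the product of its marginals lies in $[\gamma,1/\gamma]$. We show that the natural extension of the two-node single-letter formula then gives the optimal type II error exponent within a factor that depends only on $k$ and $\gamma$. The factor is independent of the alphabets, the rates, and the number of rounds, and the converse holds at every blocklength. A ten-node example shows that the factor cannot be one, however weak the dependence. A four-node example shows that, under per-round rate constraints, the ratio condition cannot be dropped. For arbitrary finite sources, at constant error probability and under a total communication budget, we show that a single-letter scheme is optimal up to a factor $O(k^2\log^2 n)$ in both the number of samples $n$ and the communication, plus $O(q)$ bits.

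## I. INTRODUCTION

Berger [1] asked how well a statistical decision can be made when the data are held at separate nodes and communication is limited. Ahlswede and Csiszár [2] answered the question for a test against independence based on one message. Xiang and Kim [3] let two nodes converse for $q$ rounds and expressed the optimal error exponent through auxiliary random variables attached to a single sample; see also [4]. The same expression appears in interactive key generation [5], and Hadar, Liu, Polyanskiy, and Shayevitz [6] used it to find the communication needed to estimate a correlation. These results say that, for two nodes, it suffices to design a conversation about one sample and run it in compressed form on all samples.

Does this remain true for more nodes? The two-node converse, in the form that goes back to Kaspi [7], reveals the past samples of one node and the future samples of the other. Each remaining sample then has only one hidden component, which its owner can simulate alone. With three nodes, two dependent components stay hidden, and codes of the Körner–Marton type [8] can exploit that dependence. Merging nodes gives a two-node problem, but it makes communication among the merged nodes free. Particular multiterminal networks are treated in [9], [10], and one-way tests with a product null hypothesis in [11]. Kazemi and Jog [12] study broadcast protocols for nodes whose observations are independent under both hypotheses. We know of no published converse that matches a single-letter scheme, even within a constant, for general interaction among three or more nodes with dependent observations.

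This paper proves two such converses, for any number of nodes and rounds.

- If the likelihood ratio is bounded above and below, the single-letter formula gives the error exponent within a constant factor (Theorem 2). In general, neither the factor nor the assumption can be removed (Examples 1 and 2).
- With no assumption on the finite source, a single-letter formula gives the tradeoff between samples and total communication at constant error probability, within a factor $O(k^2\log^2 n)$ and an additive $O(q)$ bits (Theorem 3).

Both proofs move continuously from one hypothesis to the other and differentiate the acceptance probability. After conditioning, the derivative involves only *independent* observations, which any number of nodes can simulate. This reduction is adapted from Agrawal [13]. Girish, Sinha, Tal, and Wu [14] applied it to two nodes holding correlated bits, and Sawettamalya and Yu [15] proved a related two-node direct sum theorem for approximating sums. Conditioning on acceptance and extracting one coordinate is the method of parallel repetition and direct product theorems [16], [17]. Revealing random coordinates to weaken correlations is also a known device [18]. What is added here is a pair of $k$-node inequalities that bound the derivative by the best single-sample performance (Lemmas 3 and 4).

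Section II recalls the two-node result. Section III treats the error exponent for $k$ nodes, and Section IV treats arbitrary sources. Section V relates the problem to lossy compression and extends Theorem 2 to other pairs of hypotheses.

Notation follows [19]. All alphabets are finite, and information is in nats unless bits are named. We write $d^2(\mu,\nu)=\sum(\sqrt\mu-\sqrt\nu)^2$ for the squared Hellinger distance. It obeys data processing and satisfies
$$d^2(\mu,\nu)\le D(\nu\|\mu),\qquad \|\mu-\nu\|_1\le 2d(\mu,\nu),\qquad \mu(E)\le 2\nu(E)+2d^2(\mu,\nu).$$

## II. TWO-NODE TESTING AGAINST INDEPENDENCE

Two nodes observe $X_1^n$ and $X_2^n$ and test $P(x_1,x_2)$ against $P(x_1)P(x_2)$. They speak alternately for $q$ rounds. Let $j_l$ be the speaker and $\bar\jmath_l$ the listener in round $l$. We quote the result in its sum-rate form. It is not used in our proofs.

*Theorem 1 (Xiang and Kim [3]; see also [5], [6]):* For vanishing type I error probability, the optimal type II error exponent at sum rate $R$ is
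$$\max\sum_{l=1}^q I(U_l;X_{\bar\jmath_l}|U^{l-1}),$$
where the maximum is over $\prod_l p(u_l|u^{l-1},x_{j_l})$ with $\sum_l I(U_l;X_{j_l}|U^{l-1})\le R$.

Thus a message costs what it reveals about the speaker and earns what it reveals about the listener. With several listeners, the natural guess is to add the earnings.

## III. TESTING AGAINST INDEPENDENCE WITH MANY NODES

Let $X=(X_1,\dots,X_k)$, $k\ge2$, and consider
$$H_0: X\sim P,\qquad H_1: X\sim Q=Q_1\times\cdots\times Q_k,$$
where $Q_j$ is the $j$th marginal of $P$, taken to be positive. The samples $X(1),\dots,X(n)$ are i.i.d., and node $j$ observes their $j$th components $X_j^n=(X_{j1},\dots,X_{jn})$. Fix any speaking order $j_1,\dots,j_q$ and rates $\mathbf R=(R_1,\dots,R_q)$. An $(n,\mathbf R)$ test consists of

- $q$ encoders, where in round $l$ node $j_l$ broadcasts a message $M_l=m_l(X_{j_l}^n,M^{l-1})$ taking at most $e^{nR_l}$ values, and
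- $k$ votes, where node $j$ votes yes or no as a function of $(M^q,X_j^n)$.

The acceptance region $\mathcal A$ for $H_0$ is the event that all votes are yes. A single tester is the special case in which the other nodes always vote yes. The error probabilities are $\alpha=P^n(\mathcal A^c)$ and $\beta=Q^n(\mathcal A)$. Let $\beta_n^*$ be the least $\beta$ subject to $\alpha\le\epsilon$. Denote the lower and upper limits of $-\frac1n\ln\beta_n^*$ by $\underline\theta(\mathbf R,\epsilon)$ and $\overline\theta(\mathbf R,\epsilon)$.

The inputs that produce given messages and votes form a product set. Hence independent observations stay independent across nodes after conditioning on messages, votes, and individual observed symbols. We call this the *rectangle property*.

A *scheme* is a channel from $X$ to $U=(U_0,\dots,U_q)$ of the form
$$p(u_0)\prod_{l=1}^q p(u_l|u^{l-1},x_{j_l}),\qquad u^l=(u_0,\dots,u_l).$$
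Subscripts $P$ and $Q$ indicate the law of its input. Define
$$\Theta(\mathbf R)=\sup\sum_{l=1}^q\sum_{j\ne j_l}I_P(U_l;X_j|U^{l-1}),\tag{1}$$
over schemes with $I_P(U_l;X_{j_l}|U^{l-1})\le R_l$ for all $l$. By the chain rule, the double sum equals
$$\sum_j I_P(U;X_j)-I_P(U;X)=D(P\|Q)-D\Big(P_{X|U}\Big\|\prod_jP_{X_j|U}\Big|P_U\Big).\tag{2}$$

**Theorem 2:** For every $k\ge 2$ and $\gamma\in(0,1)$ there is a constant $C=C(k,\gamma)$ with the following property. If $\gamma\le P(x)/Q(x)\le1/\gamma$ for all $x$, then every $(n,\mathbf R)$ test satisfies
$$\ln\frac1\beta\le C\Big(n\Theta(\mathbf R)+\ln\frac1{1-\alpha}\Big).\tag{3}$$
Moreover, for every $\epsilon\in(0,1)$,
$$\Theta(\mathbf R)\le\underline\theta(\mathbf R,\epsilon)\le\overline\theta(\mathbf R,\epsilon)\le C\,\Theta(\mathbf R).\tag{4}$$
The first inequality in (4) holds for every source.

*Remark 1:* The content of the theorem is its uniformity. A sample may be an arbitrarily large object whose dependence takes a long conversation to expose, so that $\Theta(\mathbf R)$ is far below both $D(P\|Q)$ and $\sum_lR_l$. Even then, coding across samples gains at most the factor $C$. The constant given by our proof is large, and we do not optimize it.

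*Remark 2:* We may take $C\ge1$. Then (3) reads $\beta\ge e^{-Cn\Theta}(1-\alpha)^C$, and by convexity it also holds for randomized tests.

*Example 1 (The formula is not exact):* Let $k=10$ and $X_j\in\{\pm1\}$. Let $X_1$ be uniform and
$$P(x_2,\dots,x_{10}|x_1)\propto\exp\Big(\lambda x_1\sum_{2\le j<j'}x_jx_{j'}\Big).$$
All marginals are uniform, and $P/Q\to1$ as $\lambda\to0$. The nodes speak once each, in order, with $R_1=1$ bit and $R_2=\dots=R_{10}=0.77$ bit. We claim that for all small $\lambda>0$,
$$\Theta(\mathbf R)<D(P\|Q)=\underline\theta(\mathbf R,\epsilon).$$

Node 1 broadcasts $X_1^n$. Samples with $x_1=1$ are paired with samples with $x_1=-1$, which leaves at most $\sqrt n$ unpaired on average. Each other node $j$ reveals its unpaired symbols and, for each pair of its symbols $(y_j,z_j)$, only the sum $y_j+z_j$. A sum has entropy $1.5$ bits, so for large $n$ this is a scheme for the source $P^n$ with rates at most $n\mathbf R$. Now
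$$y_jy_{j'}-z_jz_{j'}=\tfrac12(y_j+z_j)(y_{j'}-z_{j'})+\tfrac12(y_j-z_j)(y_{j'}+z_{j'}).$$
Given the sums, each term on the right involves only one node. The nodes are therefore conditionally independent given the messages. By (2) and the first inequality of (4), applied to $P^n$, the exponent $D(P\|Q)$ is achievable. It is optimal by Stein's lemma.

For a single-sample scheme, every posterior $P(x|u)$ lies in the compact family of pmfs proportional to $P(x)\prod_jf_j(x_j)$. Consider a product pmf in this family. At most one of $X_2,\dots,X_{10}$ is nonconstant under it, because two nonconstant ones would have conditional odds ratio $e^{\pm4\lambda}\neq1$. Its entropy is thus at most 2 bits. If $\Theta(\mathbf R)=D(P\|Q)$, then (2) and compactness give $H(X)-\sum_lR_l\le2$ bits. But the left side tends to $2.07$ bits as $\lambda\to0$. This proves the claim.

*Example 2 (The ratio condition cannot be dropped):* Let $k=4$, let $\delta$ be small, and put $b=\lceil1/\delta\rceil$. Let $X_1$ be a uniform bit and $X_2=X_1\oplus Y$, where $Y\sim\mathrm{Bern}(\delta)$ is independent of $X_1$. Let $X_3$ be an independent uniform $b$-bit string. Let $X_4=X_3$ if $Y=1$, and let $X_4$ be a fresh uniform string otherwise. Nodes 1, 2, 3 speak in order, with $R_1=R_2=2H(Y)$ and $R_3=b\delta/2$ bits.

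A Körner–Marton code [8] makes $Y^n$ public with high probability under $H_0$. Node 3 sends its strings at the first $\lfloor n\delta/2\rfloor$ positions decoded as ones. Node 4 votes yes if that many positions exist and all the strings match its own. Hence $\underline\theta\ge1/2$ bit.

In contrast, $\Theta(\mathbf R)\to0$ as $\delta\to0$. The first two rounds contribute at most $3(R_1+R_2)\to0$ to (1). Since $X_3$ is independent of $(X_1,X_2,U^2)$, only node 4 contributes in round 3. Put $\pi(u^2)=P(Y=1|u^2)$ and $E=\{\pi(U^2)>\sqrt\delta\}$, so that $P(E)\le\sqrt\delta$. Conditioning on $Y$ gives $I(U_3;X_4|u^2)\le\pi(u^2)I(U_3;X_3|u^2)$, and therefore
$$I(U_3;X_4|U^2)\le\sqrt\delta\,R_3+b\,\delta\,P(E|Y=1)\ln 2 .$$
By Pinsker's inequality, $P(u^1|x_1)$ and $P(u^1|x_2)$ are within $o(1)$ of $P(u^1)$ in total variation, and $P(u^2|x_2)$ is within $o(1)$ of $P(u^2)$, uniformly over schemes. So $P(u^1|x_1)p(u_2|u^1,x_2)$ is within $o(1)$ of $P(u^2)$ for all four pairs $(x_1,x_2)$. It follows that $P(E|Y=1)\to0$, as required.

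We now prove Theorem 2.

### A. Achievability

We use the strong functional representation lemma [20]. For finite random variables $(A,V)$, there is a $Z$ independent of $A$ such that $V$ is a function of $(A,Z)$ and $H(V|Z)\le I+\log_2(I+1)+4$ bits, where $I=I(A;V)$ in bits. With shared randomness, a channel can thus be simulated exactly, for every input in the support of $A$, by a prefix-free message of expected length at most
$$I+\log_2(I+1)+5\le 2I+6\quad\text{bits}.\tag{5}$$

Fix a scheme with rates $I_l\le R_l$. By time sharing, at an arbitrarily small loss, assume for each $l$ that $I_l<R_l$ or $I_l=0$. Rounds with $I_l=0$ need only shared randomness. Simulate the other rounds on long independent sub-blocks, applying (5) conditionally on the earlier outputs. For any small $\xi>0$, the law of large numbers shows that round $l$ fits in $n(I_l+\xi)$ nats with $P^n$-probability tending to one. A speaker whose message does not fit sends a default message and votes no. Otherwise node $j$ votes yes if $X_j^n$ is jointly typical with the simulated sequence. Then $\alpha\to0$.

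For each value of the shared randomness, there are at most $e^{n(I_P(U;X)+q\xi)}$ simulated sequences. Under $Q^n$, each is typical with all $k$ observations with probability at most $\prod_je^{-n(I_P(U;X_j)-\xi)}$. Fixing a good value of the shared randomness and using (2) gives $\underline\theta\ge\Theta$. ∎

### B. Approximate schemes

In this subsection and the next, $Q$ is any positive product pmf, and $h$ is any function with $E_Qh=0$ and $|h|\le b$. Define
$$v(\mathbf R)=\sup\sum_{j=1}^kE_Q\big[(E_Q[h(X)|U,X_j])^2\big],\tag{6}$$
over schemes with $I_Q(U_l;X_{j_l}|U^{l-1})\le R_l$ for all $l$. Running a scheme with probability $1/\lambda$ and otherwise staying silent shows that
$$v(\lambda\mathbf R)\le\lambda v(\mathbf R),\qquad\lambda\ge1.\tag{7}$$
The same holds for $\Theta$.

Let $\nu$ be any pmf of $(U,X)$ under which $X_1,\dots,X_k$ are conditionally independent given $U$. It need not come from a scheme. Put
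$$r_l=I_\nu(U_l;X_{j_l}|U^{l-1}),$$
$$\delta_j=D(\nu_{X_j|U_0}\|Q_j|\nu_{U_0})+\sum_{l:\,j_l\ne j}I_\nu(U_l;X_j|U^{l-1}),\qquad\delta=\sum_j\delta_j .$$
For a scheme with input $Q$, we have $\delta=0$. The next lemma is a stable converse to this fact, with no dependence on $q$.

*Lemma 1:* There is a scheme whose joint pmf $\mu$ under input $Q$ satisfies $d^2(\mu,\nu)\le1000\,\delta$ and $I_\mu(U_l;X_{j_l}|U^{l-1})\le2^kr_l$ for every $l$.

*Proof:* We begin with an observation about two laws of a finite sequence. Let $\tau$ be the first time that the ratio of their prefix probabilities leaves $[1/2,2]$, with $\tau=\infty$ if it never does. Then, under either law,
$$\Pr\{\tau<\infty\}\le12\,d^2.\tag{8}$$
Indeed, $(\sqrt s-\sqrt t)^2\ge\max(s,t)/12$ when $s/t\notin[1/2,2]$, and data processing applies to the stopped sequence.

Work on the support of $\nu(u)$. Put
$$\rho_{lj}=\frac{\nu(u_l|u^{l-1},x_j)}{\nu(u_l|u^{l-1})},$$
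with $\rho_{lj}=1$ if $\nu(u^{l-1},x_j)=0$. Define the pmfs
$$\mu_j'(u,x_j)=\nu(u)Q_j(x_j)\prod_{l:\,j_l=j}\rho_{lj},\qquad \mu'(u,x)=\nu(u)Q(x)\prod_l\rho_{lj_l}.$$
Since $\nu(x_j|u)=\nu(x_j|u_0)\prod_l\rho_{lj}$ and $\nu(x|u)=\prod_j\nu(x_j|u)$,
$$D(\nu_{UX_j}\|\mu'_j)=\delta_j,\qquad D(\nu\|\mu')=\delta.\tag{9}$$
The pmf $\mu'$ comes from a scheme, but its rates may be large. We repair this with two stopping rules.

First, let $\tau_j$ be the least $l\ge0$ for which $\mu_j'(u^l,x_j)/\nu(u^l,x_j)\notin[1/2,2]$. Node $j$ can recognize this time. Put
$$f_j^l(x_j)=Q_j(x_j)\prod_{l'\le\min(l,\tau_j):\ j_{l'}=j}\rho_{l'j},\qquad z_j^l=\sum_{x_j}f_j^l(x_j).$$
The pmf $\mu_j=\nu(u)f_j^q(x_j)$ agrees with $\mu'_j$ up to time $\tau_j$. By (8), the event $\{\tau_j<\infty\}$ has probability at most $12\delta_j$ under each of $\nu$ and $\mu_j$. Hence $d^2(\mu_j,\nu_{UX_j})\le25\delta_j$.

Second, let $\sigma$ be the least $l$ for which some $z_j^l\notin[1/2,2]$. All nodes can recognize this time. Since $z_j^l=\mu_j(u^l)/\nu(u^l)$, inequality (8) gives $\nu\{\sigma<\infty\}\le300\delta$.

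The scheme draws $U_0$ from $\nu(u_0)$. In round $l$, the speaker $j$ uses $\nu(u_l|u^{l-1},x_j)$ if $l\le\min(\tau_j,\sigma)$, and uses $\nu(u_l|u^{l-1})$ otherwise.

Let $E$ be the event that one of $\sigma,\tau_1,\dots,\tau_k$ is finite. Then $\nu(E)\le312\delta$. The pmfs $\mu$ and $\mu'$ coincide outside $E$, so $\mu(E)=\mu'(E)\le2\nu(E)+2\delta$. Thus
$$d^2(\mu,\nu)\le\delta+\nu(E)+\mu(E)\le1000\delta.$$

Finally, let $j=j_l$. Whenever $l\le\min(\tau_j,\sigma)$,
$$\mu(u^{l-1},x_j)=\nu(u^{l-1})f_j^{l-1}(x_j)\prod_{j'\ne j}z_{j'}^{l-1}\le2^k\nu(u^{l-1},x_j).$$
The rate of round $l$ is at most the $\mu$-average divergence of the speaker's kernel from $\nu(u_l|u^{l-1})$. This divergence is zero unless $l\le\min(\tau_j,\sigma)$, so the rate is at most $2^kr_l$. ∎

Closeness of $\mu$ and $\nu$ alone would bound $E_\nu h$ only by a multiple of $b\sqrt\delta$. Conditional independence gives much more.

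*Lemma 2:* With $\mathbf r=(r_1,\dots,r_q)$ and $\eta=1000\delta$,
$$|E_\nu h(X)|\le2\sqrt{\eta\,v(2^k\mathbf r)}+9k^2b\,\eta.$$

*Proof:* Take $\mu$ from Lemma 1. Both $\mu(x|u)$ and $\nu(x|u)$ are product pmfs. If $\mu(u)=0$, set $\mu(x|u)=\nu(x|u)$. Define
$$a_0=E_\mu[h|U],\qquad a_j=E_\mu[h|U,X_j],\qquad\phi=a_0+\sum_{j=1}^k(a_j-a_0).$$
Then $E_\mu\phi=0$ and $|\phi|\le k^2b$. The summands are orthogonal under $\mu$, so $E_\mu\phi^2\le\sum_{j=1}^kE_\mu a_j^2\le v(2^k\mathbf r)$. Write
$$\nu-\mu=2\sqrt\mu(\sqrt\nu-\sqrt\mu)+(\sqrt\nu-\sqrt\mu)^2.$$
The Cauchy–Schwarz inequality yields
$$|E_\nu\phi|\le2\sqrt{\eta\,v(2^k\mathbf r)}+k^2b\eta.$$

It remains to bound $E_\nu[h-\phi]$. Fix $u$, let $d_u=d(\mu_{X|u},\nu_{X|u})$, and put
$$F(s)=\sum_xh(x)\prod_j\big((1-s)\mu(x_j|u)+s\,\nu(x_j|u)\big).$$
Then $F(1)=E_\nu[h|u]$ and $F(0)+F'(0)=E_\nu[\phi|u]$. Each marginal difference has $\ell_1$ norm at most $2d_u$, so $|F''|\le4k^2bd_u^2$ on $[0,1]$. Hence $|E_\nu[h-\phi|u]|\le2k^2bd_u^2$. By the triangle inequality,
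$$\sum_u\nu(u)d_u^2\le\big(d(\mu,\nu)+d(\mu_U,\nu_U)\big)^2\le4\eta.$$
Thus $|E_\nu[h-\phi]|\le8k^2b\eta$. ∎

### C. Single-letterization

*Lemma 3:* Consider a test on $m$ samples, $1\le m\le n$, whose $l$th message takes at most $e^{nR_l}$ values. If $Q^m(\mathcal A)=e^{-t}>0$, then
$$\Big|E_Q\Big[\sum_{i=1}^mh(X(i))\,\Big|\,\mathcal A\Big]\Big|\le C_k\Big(\sqrt{t\,n\,v(\mathbf R)}+bt\Big),$$
where $C_k$ depends only on $k$.

*Proof:* Let the samples have law $Q^m(\cdot|\mathcal A)$, whose divergence from $Q^m$ is $t$. Put $K=\lceil m/k\rceil$. Independently of the samples and of each other, draw $J$ uniformly from $[1:m]$ and $L_1,\dots,L_k$ uniformly from $[0:K-1]$. Given these, draw $T_1,\dots,T_k$ independently, with $T_j$ a uniform $L_j$-subset of $[1:m]\setminus\{J\}$. Identify
$$X=X(J),\qquad U_0=\big(J,\ (T_j,(X_{ji})_{i\in T_j})_{j=1}^k\big),\qquad U_l=M_l\quad(l\ge1),$$
and call the resulting law $\nu$. By the rectangle property, the components of $X$ are conditionally independent given $U$. We claim that
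$$\delta_j\le\frac{ekt}{m},\qquad r_l\le\frac{ek\,nR_l}{m}.\tag{10}$$

Fix $j$. The quantity $\delta_j$, and each $r_l$ with $j_l=j$, is an average over $(J,T_1,\dots,T_k)$ of nonnegative terms. Change the draw so that each $T_{j'}$ with $j'\ne j$ is a uniform $L_{j'}$-subset of all of $[1:m]$. Since $L_{j'}<m/k$, the original draw has density at most $(1-1/k)^{-(k-1)}\le e$ with respect to the new one. It therefore suffices to bound the new averages by $t/K$ and $nR_l/K$.

In the new draw, we may take $T_j$ to be the first $L_j$ entries of a uniform permutation and $J$ to be the next entry. Fix this permutation and the other sets. Let $Y$ be the first $K$ symbols of node $j$ in the permuted order, and let $Z$ be the revealed symbols of the other nodes. Averaging over $L_j$ and applying the chain rule, the expression for $\delta_j$ becomes
$$\frac1K\Big(D(\nu_{Y|Z}\|Q_j^K|\nu_Z)+\sum_{l:\,j_l\ne j}I_\nu(M_l;Y|M^{l-1},Z)\Big).\tag{11}$$

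Under $Q^m$, the variable $Y$ is independent of $Z$. For $j_l\ne j$, it is also independent of $M_l$ given $(M^{l-1},Z)$, by the rectangle property. Hence each term in parentheses is at most the corresponding term in the chain rule for $D(\nu_{ZYM^q}\|Q_{ZYM^q})\le t$. So (11) is at most $t/K$.

For $j_l=j$, the same averaging gives $\frac1KI_\nu(M_l;Y|M^{l-1},Z)\le nR_l/K$. This proves (10).

The conditional expectation in the lemma equals $mE_\nu h(X)$. By (10) and (7), we have $m\delta\le ek^2t$ and $m\,v(2^k\mathbf r)\le2^kek\,n\,v(\mathbf R)$. Lemma 2 completes the proof. ∎

### D. The converse

*Proposition 1:* Let $Q$ be a positive product pmf, and let $P_0,P_1$ be pmfs such that $P_0/Q$ and $P_1/Q$ take values in $[\gamma,1/\gamma]$. Define $v$ by (6) with $h=(P_0-P_1)/Q$. Then every $(n,\mathbf R)$ test satisfies
$$\ln\frac1{P_1^n(\mathcal A)}\le C'(k,\gamma)\Big(n\,v(\mathbf R)+\ln\frac1{P_0^n(\mathcal A)}\Big).$$

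*Proof:* Assume that $\mathcal A$ is nonempty. Let $P_s=(1-s)P_0+sP_1$, $p(s)=P_s^n(\mathcal A)$, and $t(s)=-\ln p(s)$. Since $P_s\ge\gamma Q$, we can generate $P_s^n$ as follows. Put each index in a set $F$ independently with probability $\gamma$. Draw the samples in $F$ from $Q$ and the others from $(P_s-\gamma Q)/(1-\gamma)$. Differentiating the product $P_s^n$ gives
$$-\gamma\,p'(s)=E\Big[1_{\mathcal A}\sum_{i\in F}h(X(i))\Big].\tag{12}$$

Let $W$ consist of $F$ and the samples outside $F$, and put $p_W=\Pr\{\mathcal A|W\}$. Given $W$, the test acts on $|F|$ samples from $Q$. Lemma 3 with $b=1/\gamma$ gives
$$\gamma|p'(s)|\le C_kE\Big[p_W\sqrt{n\,v(\mathbf R)\ln(1/p_W)}+\gamma^{-1}p_W\ln(1/p_W)\Big].$$
The functions $x\sqrt{\ln(1/x)}$ and $x\ln(1/x)$ are concave on $[0,1]$, and $Ep_W=p(s)$. Applying Jensen's inequality and dividing by $p(s)$,
$$|t'(s)|\le\frac{2C_k}{\gamma^2}\big(t(s)+n\,v(\mathbf R)\big).$$
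Hence $t(1)+nv(\mathbf R)\le e^{2C_k/\gamma^2}\big(t(0)+nv(\mathbf R)\big)$. ∎

*Proof of the Converse for Theorem 2:* Apply Proposition 1 with $P_0=P$ and $P_1=Q$. It remains to compare $v$ with $\Theta$. Take a scheme admissible in (6). Since $P\le Q/\gamma$,
$$I_P(U_l;X_{j_l}|U^{l-1})\le E_PD\big(p(\cdot|U^{l-1},X_{j_l})\,\big\|\,Q_{U_l|U^{l-1}}\big)\le R_l/\gamma.\tag{13}$$
For the pmf $\nu=P(u)\prod_jP(x_j|u)$, the quantity $\delta$ is the double sum in (1), and the calculation in (9) gives $D(\nu\|Q_{UX})=\delta$. By data processing, $\delta\ge D(P_{UX_j}\|Q_{UX_j})$ for each $j$. Also, $(s-t)^2\le(4/\gamma)(\sqrt s-\sqrt t)^2$ for $s,t\in[0,1/\gamma]$, so
$$D(P_{UX_j}\|Q_{UX_j})\ge d^2(P_{UX_j},Q_{UX_j})\ge\frac\gamma4E_Q\big[(E_Q[h|U,X_j])^2\big].\tag{14}$$
Therefore $v(\mathbf R)\le(4k/\gamma)\Theta(\mathbf R/\gamma)\le(4k/\gamma^2)\Theta(\mathbf R)$. This proves (3), and (4) follows. ∎

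## IV. TESTING WITH ARBITRARY SOURCES

We now drop the ratio condition. The source may have zeros, exact algebraic relations, and rare events with very large likelihood ratio. We ask how many samples and how much total communication are needed to reach a constant error probability.

A test has *size* $B$ if its transcript $M^q$ takes at most $e^B$ values. This allows variable-length messages. In this section a single node, chosen by the designer, makes the decision. Voting can be included by appending $k$ one-bit rounds. Define
$$g(r)=\sup\Big\{\max_jd^2(P_{UX_j},Q_{UX_j}):\ I_Q(U;X)\le r\Big\},$$
where the supremum is over schemes. As in (7), $g(\lambda r)\le\lambda g(r)$ for $\lambda\ge1$.

**Theorem 3:** The following hold for every finite source, every $k\ge2$, every speaking order, and every $n$.

(a) If $n\,g(B/n)\ge5$, then some test of size $16B+34q$ on $n$ samples has $\alpha+\beta\le1/4$.

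(b) If some test of size $B$ on $n$ samples has $\alpha+\beta\le1/2$, then
$$n\,g(B/n)\ge(170\,k\ln4n)^{-2}.$$

*Remark 3:* Put $\lambda=\lceil5(170k\ln4n)^2\rceil$. Any test as in (b) can be replaced by a compressed single-sample scheme with the same speaking order, $\lambda n$ samples, and size $16\lambda B+34q$.

*Proof of (a):* Choose a scheme of rate at most $B/n$ and a node $j$ with $n\,d^2(P_{UX_j},Q_{UX_j})\ge4.2$. On $n$ independent copies, the likelihood ratio test at node $j$ has error sum at most $(1-d^2/2)^n\le e^{-2.1}<1/8$.

Simulate the $n$ copies round by round using (5), with codes designed for $Q$. The simulation is also exact under $P$, since $P\ll Q$. Its expected length under $Q$ is at most $2B/\ln2+6q$ bits. If the length is about to exceed eight times this amount, stop and decide $H_0$. Signaling the stop takes one flag bit per round. Stopping does not increase $\alpha$, and it increases $\beta$ by at most $1/8$. The size is at most $16B+49q\ln2\le16B+34q$. Finally, fix the shared randomness. ∎

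For (b) we need a replacement for Lemma 3 that uses no upper bound on $h=P/Q-1$. The idea is that a node's messages carry no information about $h(X(i))$ once its own component of sample $i$ is public. Such terms can therefore be subtracted at no cost, which produces a sum with independent mean-zero coefficients.

*Lemma 4:* Let $G=n\,g(B/n)$ and $\eta=k^2G$. Every test of size $B$ on $m\le n$ samples satisfies
$$E_Q\Big[1_{\mathcal A}\sum_{i=1}^mh(X(i))\Big]\le40\sqrt\eta+48\,\eta\ln n.$$

*Proof:* All samples have law $Q$, and we may assume $m\ge1$. Let $T_{ji}$ be i.i.d. $\mathrm{Bern}(1/k)$, independent of the samples. Let $Z$ consist of all the $T_{ji}$ and of the symbols $X_{ji}$ with $T_{ji}=1$. Put
$$w_i=\prod_j(1-T_{ji}),\qquad w_{ji}=\prod_{j'\ne j}(1-T_{j'i}),\qquad\xi_{ji}=1-kT_{ji},$$
$$S=\sum_iw_i\,h(X(i)),\qquad S_j=\sum_i\xi_{ji}w_{ji}\,h(X(i)).$$
Note that $E\xi_{ji}=0$, $E\xi_{ji}^2=k-1$, and $E|\xi_{ji}|=2(k-1)/k$.

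Regard the decision as a message $M_{q+1}$ sent by the tester $j_{q+1}$. Let $\mathcal F_l=\sigma(Z,M^l)$ and
$$\Delta_jY=\sum_{l\le q+1:\ j_l=j}\big(E[Y|\mathcal F_l]-E[Y|\mathcal F_{l-1}]\big).$$
By the rectangle property, $\Delta_jY=0$ whenever $Y$ is a function of $Z$ and the observations of the nodes other than $j$. The difference $S_j-S$ is such a function, since it contains only terms with $T_{ji}=1$. Furthermore, $E[S|\mathcal F_0]=0$, and $\mathcal F_l\subseteq\sigma(Z,M^q,X_j^m)$ whenever $j_l=j$. Hence
$$N:=E[S|\mathcal F_{q+1}]=\sum_j\Delta_jS=\sum_j\Delta_jS_j=\sum_j\Delta_jV_j,\tag{15}$$
where
$$V_j=\sum_i\xi_{ji}w_{ji}a_{ji},\qquad a_{ji}=E[h(X(i))|Z,M^q,X_j^m].$$
By the rectangle property again, $a_{ji}$ is a function of $X_{ji}$, $M^q$, and the part of $Z$ that belongs to the other nodes. So the vector $(\xi_{ji})_i$ is independent of $(w_{ji},a_{ji})_i$.

Next we bound the $a_{ji}$ by a single-letter quantity. Let $\psi(a)=(\sqrt{1+a}-1)^2$. Consider the following scheme, with $U_0=(J,Z)$ drawn independently of the input and $J$ uniform on $[1:m]$. If $w_J=0$, the nodes stay silent. Otherwise each node places its input at position $J$, uses the values in $Z$, draws its remaining symbols privately, and follows the $q$ rounds of the test. Averaging over the independent private draws gives kernels of the required form.

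The samples are independent given $Z$, so the rate of this scheme is at most $H(M^q)/m\le B/m$. When $J=i$ and $w_i=1$, the likelihood ratio of $(U,X_j)$ is $1+a_{ji}$. Therefore
$$\frac{k-1}k\sum_iE[w_{ji}\psi(a_{ji})]=\sum_iE[w_i\psi(a_{ji})]\le m\,g(B/m)\le G.\tag{16}$$

Split $V_j=V_j'+V_j''$ according to whether $a_{ji}\le3$ or $a_{ji}>3$. In the first case $a^2\le9\psi(a)$, and in the second $a\le3\psi(a)$. The independence of the $\xi_{ji}$ and (16) give
$$E(V_j')^2\le9kG,\qquad E|V_j''|\le6G.$$
Let $N=N'+N''$ be the corresponding split of (15). Martingale differences at distinct times are orthogonal, so $E(N')^2\le9\eta$.

Burkholder's inequality [21] states that a transform of a martingale $f$ by predictable multipliers in $[-1,1]$ exceeds $x$ in absolute value with probability at most $2\sup_lE|f_l|/x$. Each $\Delta_j$ is such a transform. A union bound over $j$ gives
$$\Pr\{|N''|>x\}\le12\eta/x.$$

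Since $h\ge-1$, we have $N\ge-n$. Also $EN=0$. Consequently,
$$\begin{aligned}E[1_{\mathcal A}S]\le EN^+=EN^-&\le E|N'|+E\min(|N''|,n)\\&\le3\sqrt\eta+\int_0^1\sqrt{12\eta/x}\,dx+\int_1^n\frac{12\eta}x\,dx\\&\le10\sqrt\eta+12\,\eta\ln n.\end{aligned}$$
The left side is $(1-1/k)^k$ times the expectation in the lemma, and $(1-1/k)^k\ge1/4$. ∎

*Proof of (b):* Let $p(s)$ be the acceptance probability when the samples are i.i.d. from $(1-s)Q+sP$. Generate them by putting each index in $F$ with probability $1-s$, and drawing from $Q$ inside $F$ and from $P$ outside. As in (12),
$$(1-s)\,p'(s)=E\Big[1_{\mathcal A}\sum_{i\in F}h(X(i))\Big]\le40\sqrt\eta+48\,\eta\ln n,$$
where Lemma 4 is applied conditionally on $F$ and the samples outside it.

Let $s_0=1-1/(4n)$. At $s=s_0$ the set $F$ is empty with probability at least $3/4$, so $p(1)-p(s_0)\le1/4$. By assumption, $p(1)-p(0)\ge1/2$. Integrating from $0$ to $s_0$ and writing $y=\sqrt\eta\,\ln4n$, we obtain
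$$1/4\le40y+48y^2.$$
This forces $y\ge1/170$, which is the claim. ∎

## V. RELATIONSHIP TO INTERACTIVE LOSSY COMPRESSION

Xiang and Kim [3] observed that their two-node test uses essentially the same code as Kaspi's interactive lossy compression [7]. The function $v$ gives a quantitative link for $k$ nodes. By (6),
$$v(\mathbf R)=k\operatorname{Var}_Q(h)-\inf\sum_jE_Q\big[(h(X)-E_Q[h|U,X_j])^2\big].$$
The infimum is a single-letter distortion–rate function, in which nodes with independent sources each reproduce $h(X)$ under squared error. Expressions of this kind appear in [7] and, for broadcast networks, in [22].

This function also governs tests in which neither hypothesis is a product. Define $\underline\theta$ and $\overline\theta$ as in Section III, now for $H_0:P_0$ against $H_1:P_1$.

**Theorem 4:** Suppose that $P_0/Q$ and $P_1/Q$ take values in $[\gamma,1/\gamma]$ for some positive product pmf $Q$, and let $h=(P_0-P_1)/Q$. For every speaking order, all rates, and every $\epsilon\in(0,1)$,
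$$\frac{\gamma^2}{4k}\,v(\mathbf R)\le\underline\theta(\mathbf R,\epsilon)\le\overline\theta(\mathbf R,\epsilon)\le C'(k,\gamma)\,v(\mathbf R).$$

*Proof:* The upper bound is Proposition 1. For the lower bound, take a scheme admissible for $v(\gamma\mathbf R)$. As in (13), its rates under $P_0$ are at most $\mathbf R$. Simulate it as in Section III-A. The simulation is exact under both hypotheses until a message does not fit, and in that case $H_0$ is rejected.

Let node $j$ apply a likelihood ratio test. By Stein's lemma, this achieves the exponent $D(P_{0,UX_j}\|P_{1,UX_j})$. The shared randomness can be fixed at the cost of a factor three in each error probability. As in (14), the best $j$ achieves at least $\gamma/(4k)$ times the sum in (6). Finally, $v(\gamma\mathbf R)\ge\gamma v(\mathbf R)$ by (7). ∎

For hypotheses within a bounded ratio of a product pmf, the error exponent is therefore, up to constants, the reduction in distortion that the same conversation can achieve in compressing $h(X)$.

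We leave two questions open. One is whether the logarithms in Theorem 3 are necessary. The other is whether the ratio condition in Theorem 2 can be removed when only the sum rate is constrained; Example 2 uses separate constraints on the rounds and does not decide this.
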